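\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prob}[dfn]{Problem}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Quadratically Many Bifurcations of Maximizers in a Non-Convex Geometric Optimization Problem for Nearly Regular Rings of LEDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power that $n$ identical coplanar LEDs deliver to a point of a parallel plane at height $h$ is modelled by a sum of inverse $m$-th powers of distances. For a regular ring, Nguyen and Matsue described a single symmetry-breaking bifurcation at which the central maximizer splits. We show that this event conceals quadratically many bifurcations. Two main results are derived for $3\le m\le4$ and $n\ge20$. First, after a suitable, arbitrarily small displacement of the LEDs along the ring, the number of local maximizers changes at least $(n-9)^2/56-4$ times within an arbitrarily short interval of heights. Second, this order is optimal: every configuration sufficiently close to the regular ring has at most $n^2+2$ bifurcation points near the critical height. For $m=4$, the order $n^2$ is also optimal over all heights and all configurations on a circle. The construction uses partial sums of the exponential series. It also applies to Gaussian kernel density estimates in the plane.
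\end{abstract}

\section{Introduction}

In optical wireless power transfer from an array of light emitting diodes (LEDs), the best position of the receiver depends on its distance $h$ from the array. Nguyen and Matsue \cite{NM} formulated the search for this position as a non-convex geometric optimization problem. They proved that the maximizer is unique for large $h$, and proposed to count the maximizers at smaller heights by following bifurcations. Their principal example is a regular ring of $n$ LEDs. There the equivariant branching lemma \cite{GSS} gives $n$ curves of critical points, one along each symmetry axis, which all branch off at one point.

It is natural to ask how much of this simple picture survives when the symmetry is only approximate. A configuration has $2n$ real parameters, so one might expect $O(n)$ bifurcations. We show that the worst case has order $n^2$.

Perturbations of degenerate bifurcations are the subject of imperfect bifurcation theory \cite{GS}, and problems in which circular symmetry is broken to dihedral symmetry were classified in \cite{FS}. Related questions have been studied for sums of Gaussians, with the bandwidth in the role of $h$. On the line, the number of modes never increases with the bandwidth \cite{Sil}. In the plane it can increase, as Duistermaat's example of an equilateral triangle shows; see \cite{EFR} and \cite[Proposition 4.6]{Boz}. The local forms of bifurcations under heat flow were studied in \cite{Dam,MC}. Other recent work counts critical points at a fixed scale, for Gaussian mixtures \cite{Ng} and for point charges \cite{ABK}. We know of no published superlinear lower bound on the number of bifurcations produced by $n$ identical sources in the plane, for either the LED or the Gaussian kernel.

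Our contributions, for exponents $3\le m\le4$ and $n\ge20$, are the following.
\begin{itemize}
\item We construct arrays of identical LEDs on a circle, arbitrarily close to the regular ring, for which {\it the number of local maximizers changes at least $n^2/56-O(n)$ times}. For $n\ge100$, this number also rises from below $n/3$ to at least $0.49n$ and falls back at least $2\lfloor n/100\rfloor$ times.
\item We prove that {\it the quadratic order is optimal near the regular ring and its critical height}. For $m=4$, it is optimal among all arrays on a circle and over all heights.
\end{itemize}
Thus an exact description of the number of maximizers as a function of $h$ may need on the order of $n^2$ intervals, however small the imperfection of the ring.

Several ingredients have precedents. A degenerate critical point of a symmetric configuration is split into many in \cite{ABK}, and reduction to a circle of critical points is standard in forced symmetry breaking. Quadratically many intersections of two harmonic curves occur in Wilmshurst's examples \cite{Wil}; see \cite{Sto} for transcendental examples. The approximation of $e^w$ by its $d$-th partial sum on a disc of radius proportional to $d$ goes back to Szeg\H{o} \cite{Sze}. A related problem on concentric circles was treated in \cite{PS}, where linearly many discontinuities of the maximum modulus set of a polynomial are prescribed.

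Section \ref{setting} states the problem and examines the regular ring. The main results are proved in Section \ref{results}. Section \ref{examples} gives examples, and Section \ref{concl} concludes the paper.

\section{Problem Setting}\label{setting}

\subsection{Problem Description}

Identify $\R^2$ with $\C$, fix $m\in[3,4]$, and put $s=m/2$. For a configuration $\X=(z_1,\dots,z_n)\in\C^n$ and a height $h>0$, let
\begin{equation*}
f(z,h)=\sum_{l=1}^n\left(|z-z_l|^2+h^2\right)^{-s}.
\end{equation*}
Up to a factor depending only on $h$, this is the received power in the model of \cite{NM}, for LEDs of Lambertian order $m-3$. That paper takes $3<m<4$. The endpoint $m=4$ corresponds to ideal Lambertian emitters. We use the maximum norm on $\C^n$.

A pair $(z,h)$ is a {\it bifurcation point} if $z$ is a critical point of $f(\cdot,h)$ with singular Hessian matrix. A height is {\it regular} if it carries no bifurcation point. At a regular height, let $N(h)$ be the number of local maximizers of $f(\cdot,h)$.

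Every critical point is a weighted mean of the $z_l$, and so lies in their convex hull. By compactness and the implicit function theorem, regularity is an open condition on $(\X,h)$, and $N$ is finite and locally constant on this open set.

\begin{prob}
For an interval $I$, let $C(\X,I)$ be the supremum of the integers $M\ge0$ for which there are regular heights $h_0<\dots<h_M$ in $I$ with $N(h_\nu)\ne N(h_{\nu-1})$ for $1\le\nu\le M$. How large can $C(\X,I)$ be in terms of $n$?
\end{prob}

Each interval $(h_{\nu-1},h_\nu)$ contains the height of a bifurcation point, and a connected set of bifurcation points cannot cross a regular height. Hence, if $B(\X,I)$ denotes the set of bifurcation points with $h\in I$, then
\begin{equation}\label{components}
C(\X,I)\le\#\{\text{connected components of }B(\X,I)\}.
\end{equation}

\subsection{Motivating Example}

Let $\X^*$ be the regular ring $z_l^*=e^{2\pi il/n}$, and put
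\begin{equation*}
h_*=\sqrt s,\qquad \lambda=h_*^2-h^2,\qquad u=|z|^2,\qquad A=1+h^2+u.
\end{equation*}
For any configuration on the unit circle, the $l$-th term of $f$ equals $(A-z\bar z_l-\bar zz_l)^{-s}$. The binomial series therefore gives
\begin{equation}\label{expansion}
\frac fn=a_0(u,\lambda)+2\re\sum_{j\ge1}\mu_j\,a_j(u,\lambda)z^j,
\qquad \mu_j=\frac1n\sum_{l=1}^n\bar z_l^{\,j},
\end{equation}
where, with $(s)_j=s(s+1)\cdots(s+j-1)$,
\begin{equation*}
a_j(u,\lambda)=\sum_{b\ge0}\frac{(s)_{j+2b}}{b!\,(j+b)!}A^{-s-j-2b}u^b.
\end{equation*}
These functions are analytic near $(0,0)$, and $a_j(0,0)>0$. From the first three terms of $a_0$ we obtain
\begin{equation}\label{radial}
\partial_ua_0=\alpha\lambda-\beta u+O(|u|^2+|\lambda|^2),\qquad
\alpha=\frac{s}{(1+s)^{s+2}},\quad
\beta=\frac{s^2(s+3)}{2(1+s)^{s+3}}.
\end{equation}

For $\X^*$, we have $\mu_j=1$ if $n$ divides $j$, and $\mu_j=0$ otherwise. So, for $n\ge3$, the origin turns from a maximizer into a minimizer as $h$ decreases through $h_*$. For the ring of radius $1.2$ with $m\approx3.646$ in \cite{NM}, this height is $1.2h_*\approx1.62$, as found numerically there. The next lemma shows that nothing else happens at this height.

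\begin{lem}\label{local}
Let $n\ge20$. For $\X^*$, the origin is the only critical point of $f(\cdot,h_*)$. Consequently, for any $r_0>0$, all critical points lie in $|z|<r_0$ whenever $(\X,h)$ is sufficiently close to $(\X^*,h_*)$.
\end{lem}

\begin{proof}
Let $z=re^{i\theta}$, $c_l=\cos(\theta-2\pi l/n)$, $A=1+s+r^2$ and $\sigma=2r/A$. Then
\begin{equation*}
\partial_rf=-2sA^{-s-1}\sum_l\phi(c_l),\qquad
\phi(c)=(r-c)\sum_{j\ge0}b_jc^j,\qquad b_j=\frac{(s+1)_j}{j!}\sigma^j,
\end{equation*}
where the series sums to $(1-\sigma c)^{-s-1}>0$. This derivative is negative for $r\ge1$. Suppose that $0<r<1$.

Let $\kappa_j$ be the mean of $\cos^j\psi$ over the circle. It vanishes for odd $j$. For even $j$, since $s\ge1$,
\begin{equation*}
b_{j+1}\kappa_{j+2}=\sigma\frac{s+1+j}{j+2}\,b_j\kappa_j
\le\sigma\frac{s+1}{2}\,b_j\kappa_j
=\left(r-\frac{r^3}{A}\right)b_j\kappa_j.
\end{equation*}
Thus the mean of $\phi(\cos\psi)$, which is $\sum_{j\text{ even}}(rb_j\kappa_j-b_{j+1}\kappa_{j+2})$, is at least $r^3/A$.

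The discrete mean $\frac1n\sum_lc_l^j$ equals $\kappa_j$ for $j<n$, and always differs from it by at most $1$. We also have $b_j\le\binom{j+2}2\sigma^j$, $\sigma\le4/7$ and $\sigma^3\le1.28\,r^3/A$. Hence the discrete and continuous means of $\phi$ differ by at most
\begin{equation*}
2\sum_{j\ge19}b_j\le2.56\,\frac{r^3}{A}\sum_{j\ge19}\binom{j+2}{2}\left(\frac47\right)^{j-3}<\frac{r^3}{4A}.
\end{equation*}
Indeed, the last series has first term below $0.03$ and successive ratios below $2/3$. So $\partial_rf<0$ for all $r>0$. The second assertion follows by compactness.
\end{proof}

\section{Main Results}\label{results}

\subsection{A quadratic lower bound on the number of bifurcations}

\begin{thm}\label{lower}
Let $3\le m\le4$, $n\ge20$ and $0<\varepsilon<1$. There are a configuration $\X$ on the unit circle with $\|\X-\X^*\|<\varepsilon$, and regular heights
\begin{equation*}
h_*-\varepsilon<h_0<h_1<\dots<h_M<h_*,\qquad M\ge\frac{(n-9)^2}{56}-4,
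\end{equation*}
with the following properties.
\begin{enumerate}
\item[(a)] $N(h_\nu)-N(h_{\nu-1})=\pm1$ for $1\le\nu\le M$, and each sign occurs at least $M/2-n/8$ times.
\item[(b)] If $n\ge100$, the sequence $N(h_\nu)$ rises from below $n/3$ to at least $0.49n$ and returns below $n/3$ at least $2\lfloor n/100\rfloor$ times.
\end{enumerate}
The same conclusions hold for all configurations in some neighborhood of $\X$ in $\C^n$.
\end{thm}

Throughout the proof, let
\begin{equation*}
k=\lfloor(n-1)/2\rfloor\ge9,\qquad d=k-1.
\end{equation*}
The proof has three steps.
\begin{enumerate}
\item Sliding the LEDs realizes any harmonic polynomial of degree at most $k$, in the sense that $N(h)$ counts its maxima on a circle whose radius is set by $h$.
\item We find a harmonic polynomial of degree $d$ whose number of zeros on a horizontal line changes quadratically many times as the line moves.
\item We convert these zeros on lines into critical points on circles.
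\end{enumerate}

\subsubsection{Step 1 in the proof of Theorem \ref{lower}}

\begin{prop}\label{realize}
Let $p(\zeta)=\sum_{j=1}^kp_j\zeta^j$ be a complex polynomial. For small $\delta>0$ there are configurations $\X_\delta$ on the unit circle, with $\|\X_\delta-\X^*\|=O(\delta)$, such that the following holds. Suppose that $\rho>0$ and that $\theta\mapsto\re p(\rho e^{i\theta})$ has only nondegenerate critical points. Then, for all sufficiently small $\delta$, the height
\begin{equation}\label{height}
h=\left(h_*^2-\beta\rho^2\delta^2/\alpha\right)^{1/2}
\end{equation}
is regular for $\X_\delta$, and $N(h)$ is the number of local maxima of $\re p$ on $|\zeta|=\rho$.
\end{prop}

\begin{proof}
{\it Choice of the configuration.}
Write $z_l=z_l^*e^{i\xi_l}$ with $\xi\in\R^n$. The derivative of $\mu_j$ at $\xi=0$ is
\begin{equation*}
\xi\mapsto-\frac{ij}{n}\sum_l\xi_le^{-2\pi ijl/n}.
\end{equation*}
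Let $1\le j,j'\le k$ and $c\in\C$. On the vector $\xi_l=2\re(ce^{2\pi ij'l/n})$, this derivative equals $-ijc$ if $j=j'$ and $0$ otherwise, because $j+j'<n$. So $(\mu_1,\dots,\mu_k):\R^n\to\C^k$ is a submersion at $0$. We can therefore choose $\xi=O(\delta)$ with
\begin{equation*}
2a_j(0,0)\mu_j=\delta^{k+1-j}p_j\qquad(1\le j\le k).
\end{equation*}
Since $k+1<n$, we also have $\mu_{k+1}=O(\delta)$.

Take $\lambda=\beta\rho^2\delta^2/\alpha$, and let $P=f/n-a_0$. The sum of the terms with $j\ge k+2$ in \eqref{expansion} is analytic in $(z,\bar z,\lambda,\xi)$ and vanishes to order $k+2$ at $z=0$. Inspecting the other terms, we obtain
\begin{align}
&P_\delta(\zeta):=\delta^{-k-1}P(\delta\zeta)\to\re p(\zeta)
&&\text{in }C^2(\{|\zeta|\le2\rho\}),\label{inner}\\
&|\nabla P(z)|\le K_1|z|^k
&&\text{for }2\rho\delta\le|z|\le r_1,\label{outer}
\end{align}
where $K_1$ and $r_1>0$ do not depend on $\delta$.

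{\it The region $r=|z|\ge2\rho\delta$.}
Here $\alpha\lambda\le\beta r^2/4$. By \eqref{radial} and \eqref{outer},
\begin{equation*}
\partial_rf/n\le-\tfrac32\beta r^3+O(r^5)
\end{equation*}
for small $r$, uniformly in $\delta$. So there is $r_0>0$, independent of $\delta$, such that no critical point has $2\rho\delta\le r\le r_0$. For small $\delta$, Lemma \ref{local} excludes $r\ge r_0$ as well.

{\it The region $z=\delta\zeta$ with $|\zeta|\le2\rho$.}
Put
\begin{equation*}
G(\zeta)=\delta^{-4}\bigl(f(\delta\zeta,h)/n-a_0(0,\lambda)\bigr)
=R_\delta(\zeta)+\delta^{k-3}P_\delta(\zeta).
\end{equation*}
The function $R_\delta$ is radial. By \eqref{radial} and \eqref{inner}, both $R_\delta$ and $G$ converge in $C^2$ to
\begin{equation*}
R_0=\beta\left(\rho^2t^2-t^4/2\right),\qquad \zeta=te^{i\theta}.
\end{equation*}
The critical set of $R_0$ consists of the origin and the circle $t=\rho$. Fix a closed disc about the origin on which the Hessian of $R_0$ is positive definite, and a closed annulus about the circle on which $\partial_t^2R_0<0$. For small $\delta$, all critical points of $G$ lie in these two sets, and those in the disc are nondegenerate minimizers.

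In the annulus $G_{tt}<0$, and $G_t$ has opposite signs on the two boundary circles. Hence $G_t=0$ has a unique solution $t=t_\delta(\theta)$ there. We have $t_\delta\to\rho$ and $t_\delta'=-G_{t\theta}/G_{tt}\to0$ uniformly. The function $g(\theta)=G(t_\delta(\theta),\theta)$ satisfies
\begin{equation*}
g'=G_\theta=\delta^{k-3}(\partial_\theta P_\delta)(t_\delta(\theta),\theta),\qquad
g''=\frac{G_{tt}G_{\theta\theta}-G_{t\theta}^2}{G_{tt}}.
\end{equation*}
So the critical points of $G$ in the annulus correspond to those of $g$. Nondegenerate maxima of $g$ give nondegenerate maximizers, and nondegenerate minima give nondegenerate saddles. By \eqref{inner}, $\delta^{3-k}g'$ converges in $C^1$ to $\frac{d}{d\theta}\re p(\rho e^{i\theta})$. The zeros of this limit are simple, and the claim follows.
\end{proof}

\subsubsection{Step 2 in the proof of Theorem \ref{lower}}

Let $w=x+iy$, and define
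\begin{equation*}
S_d(w)=\sum_{j=0}^d\frac{w^j}{j!},\qquad V(x,y)=\re S_d(w),\qquad E(w)=e^w-S_d(w).
\end{equation*}
Then $V=e^x\cos y-\re E$. On the lines where $\cos y=0$, only the rapidly oscillating remainder is left. On the lines halfway between them, the first term dominates throughout a large disc. The next lemma makes this precise, using the identities
\begin{equation}\label{ode}
(e^{-w}E)'=e^{-w}\frac{w^d}{d!},\qquad V-V_x=\frac{\re w^d}{d!}.
\end{equation}

\begin{lem}\label{szego}
The polynomials $V(\cdot,y)$, which all have degree $d$ and leading coefficient $1/d!$, have the following properties.
\begin{enumerate}
\item[(a)] If $y=\pm(j+\frac12)\pi$ with an integer $j\ge0$, there are at least $d-j$ sign changes.
\item[(b)] If $y=j\pi$ with $j\in\mathbb Z$, there are at most $13|j|+3$ real zeros, counted with multiplicity.
\item[(c)] For every $y$, each real zero has multiplicity at most two.
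\end{enumerate}
\end{lem}

\begin{proof}
(a) Consider the rectangle $|x|\le L$, $|y|\le(j+\frac12)\pi$, with $L$ large. On both horizontal sides, $\re E=-V$ is the same polynomial in $x$. On the left side, $\re E\sim-(-L)^d/d!$ has no zero. On the right side, $e^{-L}\re E\to\cos y$ in $C^1$ as $L\to\infty$, so there are at most $2j+2$ zeros, corners included.

In particular, $\re E$ has finitely many zeros on the boundary. We can thus choose an arbitrarily small real $\tau$ such that $E+i\tau$ has no zero on the boundary. Since $E$ vanishes to order $d+1$ at the origin, $E+i\tau$ has at least $d+1$ zeros inside. By the argument principle, its real part $\re E$ changes sign at least $2d+2$ times along the boundary. At least $2(d-j)$ of these changes lie on the open horizontal sides, half on each.

(b) Put $R=(d+1)/4$. If $|y|>R$, then $13|j|\ge4|y|>d$ and there is nothing to prove. Assume $|y|\le R$. For $|w|\le R$, integrating \eqref{ode} from $0$ to $w$ gives
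\begin{equation*}
|e^{-w}E(w)|\le\frac{e^RR^{d+1}}{(d+1)!}\le\left(\frac{e^{5/4}}4\right)^{d+1}<1.
\end{equation*}
So $V=(-1)^je^x-\re E$ has no zero on the part of the line inside this disc.

The rest of the line consists of two half-lines. On each, the acute angle $\psi$ between $w$ and the real axis is at most $\arcsin(|y|/R)\le2\pi|y|/(d+1)$, and it has nonzero derivative unless $y=0$. Hence $\re w^d=\pm|w|^d\cos d\psi$ has at most $2|y|+\frac12$ zeros there, all simple. By \eqref{ode},
\begin{equation*}
\partial_x(e^{-x}V)=-e^{-x}\re w^d/d!.
\end{equation*}
Rolle's theorem then allows at most $2|y|+\frac32$ zeros of $V$ on each half-line, with multiplicity. The total is at most $4\pi|j|+3\le13|j|+3$.

(c) If $V=V_x=V_{xx}=0$, then \eqref{ode} and its derivative show that $w^d$ and $w^{d-1}$ are purely imaginary. We have $w\ne0$, since $V(0,0)=1$. So $w=w^d/w^{d-1}$ is real and nonzero, which contradicts $\re w^d=0$.
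\end{proof}

We next perturb $V$ so that its zeros appear and disappear one pair at a time.

\begin{prop}\label{generic}
There are a real polynomial $Q(w)=S_d(w)+a+bw$ and numbers $y_0<\dots<y_M$ with the following properties. The real zeros of $x\mapsto\re Q(x+iy_\nu)$ are simple, and their numbers $Z_\nu$ satisfy $Z_\nu-Z_{\nu-1}=\pm2$. Moreover, there are indices $\nu(-2d)\le\dots\le\nu(2d)$ such that
\begin{equation}\label{samples}
Z_{\nu(2j)}\le13|j|+3\quad(|j|\le d),\qquad
Z_{\nu(\pm(2j+1))}\ge d-j\quad(0\le j<d).
\end{equation}
\end{prop}

\begin{proof}
We work in the strip $|y|\le d\pi+1$. For small $(a,b)$, the zeros of $W=V+a+bx$ in this strip lie in a fixed compact set. Hence the conclusions of Lemma \ref{szego} persist for $W$ in the strip. Parts (a) and (b) also persist under small changes of $y$.

The function $V$ has finitely many critical points, namely the zeros of $S_d'$. Choose a small $a_0$ such that $0$ is a regular value of $W=V+a_0$. At each solution of $W=W_x=0$ in the strip, we then have $W_y\ne0$ and $W_{xx}\ne0$. Call such a point a fold. The Jacobian of $(W,W_x)$ at a fold is $-W_yW_{xx}\ne0$, so there are finitely many folds.

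Now add $\tau(x-c)$ to $W$, with $c$ fixed and $\tau$ small. Each fold $(x',y')$ persists, and by compactness no other solution of $W=W_x=0$ appears in the strip. At $\tau=0$, the ordinate of this fold moves with velocity
\begin{equation*}
-\frac{x'-c}{V_y(x',y')}.
\end{equation*}
For two folds with the same ordinate, these are nonconstant affine functions of $c$ with different roots. So we can choose $c$ such that all such pairs have different velocities. For small $\tau\ne0$, all folds then have different ordinates. This defines $Q$.

Near a fold, the zero set of $W$ is the graph of a function of $x$ with a nondegenerate extremum. Thus the number of real zeros of $W(\cdot,y)$ changes by $\pm2$ across each fold ordinate, and is constant between them. These ordinates cut $(-d\pi-1,d\pi+1)$ into open intervals. Choose one $y_\nu$ in each, and let $\nu(l)$ label the interval containing the points just above $l\pi/2$.
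\end{proof}

\subsubsection{Step 3 in the proof of Theorem \ref{lower}}

\begin{lem}\label{wrap}
Let $Q$ be a real polynomial of degree $d$. For $\eta>0$, define the polynomial $p$ of degree $k=d+1$ by
\begin{equation*}
p(0)=0,\qquad ip'(\zeta)=\eta^d\,Q\!\left(\frac{\zeta-1}{i\eta}\right).
\end{equation*}
Fix $y$ such that $x\mapsto\re Q(x+iy)$ has $Z$ real zeros, all simple. For all sufficiently small $\eta$, the restriction of $\re p$ to $|\zeta|=e^{-\eta y}$ has only nondegenerate critical points, and exactly $(d+2+Z)/2$ local maxima.
\end{lem}

\begin{proof}
The angular derivative of this restriction is the real trigonometric polynomial
\begin{equation*}
T_\eta(\theta)=\re\left[\zeta\,\eta^dQ\!\left(\frac{\zeta-1}{i\eta}\right)\right],\qquad\zeta=e^{-\eta y+i\theta}.
\end{equation*}
We extend it holomorphically to complex $\theta$. As $\eta\to0$, its coefficients converge to those of a nonzero multiple of
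\begin{equation*}
\left(2\sin\frac\theta2\right)^d\cos\frac{(d+2)\theta}{2}.
\end{equation*}
Modulo $2\pi$, this limit has a zero of order $d$ at $0$ and $d+2$ other real zeros, all simple. For small $\eta$, the latter persist as simple real zeros. There are exactly $d$ complex zeros near $0$, and no further real zeros.

For $\theta=\eta x$, we have $\zeta=e^{i\eta(x+iy)}$. So $\eta^{-d}T_\eta(\eta x)$ converges, locally uniformly for complex $x$, to the polynomial of degree $d$ that equals $\re Q(x+iy)$ for real $x$. By Hurwitz's theorem, the $d$ zeros near $0$ are $\eta(x_j+o(1))$, where the $x_j$ are the complex roots of this polynomial. Nonreal roots give nonreal zeros. A simple real root gives a simple zero, which is real by conjugation symmetry.

Thus $T_\eta$ has exactly $d+2+Z$ real zeros modulo $2\pi$, all simple. Half of them are maxima of the restriction.
\end{proof}

We can now finish the proof of Theorem \ref{lower}. Take $Q$ and $y_0,\dots,y_M$ from Proposition \ref{generic}. Fix $\eta$ so small that Lemma \ref{wrap} applies to every $y_\nu$. Apply Proposition \ref{realize} to the resulting $p$ and the radii $\rho_\nu=e^{-\eta y_\nu}$. These radii decrease, so the heights $h_\nu$ given by \eqref{height} increase. For small $\delta$, they are regular and lie in $(h_*-\varepsilon,h_*)$, we have $\|\X_\delta-\X^*\|<\varepsilon$, and
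\begin{equation}\label{count}
N(h_\nu)=\frac{d+2+Z_\nu}{2}.
\end{equation}
In particular, consecutive values differ by $\pm1$.

The total variation of the sequence $Z_\nu$ is $2M$. For an integer $0\le J\le d$, \eqref{samples} bounds the variation on each side of $\nu(0)$ from below, and gives
\begin{equation}\label{variation}
M\ge\sum_{j=0}^{J-1}\bigl[2(d-j)-(13j+3)-(13j+16)\bigr]=J(2d-5-14J).
\end{equation}
Take $J$ to be an integer nearest to $(2d-5)/28$. Since $2d\ge n-4$,
\begin{equation*}
M\ge\frac{(2d-5)^2}{56}-\frac72\ge\frac{(n-9)^2}{56}-4.
\end{equation*}
As $0\le Z_\nu\le d$, we have $|N(h_M)-N(h_0)|\le d/2\le n/4$. This proves (a).

For (b), let $n\ge100$ and $J=\lfloor n/100\rfloor$. Use \eqref{samples}, \eqref{count} and $n-4\le2d\le n-3$. For $|l|\le2J$, they give
\begin{align*}
N(h_{\nu(l)})&\le(d+5+13J)/2\le0.315n+1.75<n/3&&\text{if $l$ is even},\\
N(h_{\nu(l)})&\ge d+1-(J-1)/2\ge0.495n-0.5\ge0.49n&&\text{if $l$ is odd}.
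\end{align*}
Finally, only finitely many regular heights are involved, so the conclusions hold on a neighborhood of $\X_\delta$. This proves Theorem \ref{lower}. \qed

\subsection{Optimality of the quadratic order}

\begin{thm}\label{upper}
\begin{enumerate}
\item[(a)] Let $3\le m\le4$ and $n\ge20$. There is $\varepsilon_0=\varepsilon_0(m,n)>0$ such that every $\X\in\C^n$ with $\|\X-\X^*\|<\varepsilon_0$ has at most $n^2+2$ bifurcation points with $|h-h_*|<\varepsilon_0$.
\item[(b)] Let $m=4$. There is an absolute constant $K$ such that $C(\X,(0,\infty))\le Kn^2$ for every configuration of $n$ points on a circle.
\end{enumerate}
\end{thm}

In (a), the points need not lie on a circle. Together with \eqref{components} and Theorem \ref{lower}, it gives, for $n\ge20$ and all sufficiently small $\varepsilon>0$,
\begin{equation}\label{twosided}
\frac{(n-9)^2}{56}-4\;\le\;\max_{\|\X-\X^*\|<\varepsilon}C\bigl(\X,(h_*-\varepsilon,h_*+\varepsilon)\bigr)\;\le\; n^2+2.
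\end{equation}

\subsubsection{Proof of Theorem \ref{upper}(a)}

We use the conservation of multiplicity for holomorphic maps \cite[Section 5]{AGV}. Let $\Phi$ be a $\C^3$-valued map, holomorphic near a closed ball in $\C^3$, with no zero on the boundary. Then $\Phi$ has finitely many zeros in the ball. Each has a positive multiplicity, which is $1$ if the Jacobian is nonsingular. The sum of the multiplicities is unchanged by sufficiently small holomorphic perturbations.

Regard $F=f/n$ as a holomorphic function of $(x,y,\lambda)$ near $0\in\C^3$, and put
\begin{equation*}
H=F_{xx}F_{yy}-F_{xy}^2,\qquad\Phi_\X=(F_x,F_y,H).
\end{equation*}
By Lemma \ref{local}, the bifurcation points in question are zeros of $\Phi_\X$ in any prescribed ball about $0$, once $\varepsilon_0$ is small. It therefore suffices to show that $0$ is an isolated zero of $\Phi_{\X^*}$ of multiplicity $n^2+2$.

Let $\X=\X^*$, and use the independent variables $z=x+iy$ and $v=x-iy$. By \eqref{expansion},
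\begin{equation*}
F=a_0(zv,\lambda)+\sum_{j\ge1}a_{jn}(zv,\lambda)(z^{jn}+v^{jn}).
\end{equation*}
Hence, near the origin,
\begin{equation*}
zF_z-vF_v=(z^n-v^n)\bigl(na_n(0,0)+o(1)\bigr).
\end{equation*}
So every complex critical point near $0$ satisfies $z^n=v^n$. The axis $z=v=0$ consists of critical points, and on it $H=4\alpha^2\lambda^2+O(\lambda^3)$ by \eqref{radial}.

Every other critical point can be written uniquely as $z=te^{i\theta}$, $v=te^{-i\theta}$, with $t\in\C\setminus\{0\}$, $\theta=\pi l/n$ and $0\le l<n$. In these complex polar coordinates,
\begin{equation*}
F=a_0(t^2,\lambda)+2\sum_{j\ge1}a_{jn}(t^2,\lambda)t^{jn}\cos jn\theta.
\end{equation*}
At $\theta=\pi l/n$, we have $F_\theta=F_{t\theta}=0$ and $F_t/(2t)=\partial_ua_0(t^2,\lambda)+O(t^{n-2})$. By the implicit function theorem, each $l$ contributes exactly one curve of critical points, $\lambda=(\beta/\alpha)t^2+O(t^4)$. Along this curve,
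\begin{equation}\label{second}
F_{tt}=-4\beta t^2+O(t^4),\qquad
F_{\theta\theta}=-2(-1)^ln^2a_n(0,0)t^n+O(t^{n+2}).
\end{equation}
Thus $H=t^{-2}F_{tt}F_{\theta\theta}$ vanishes to order exactly $n$ at $t=0$.

It follows that $0$ is an isolated zero of $\Phi_{\X^*}$. For small $\tau\ne0$, the equation $\Phi_{\X^*}=(0,0,\tau)$ has two solutions near $0$ on the axis, and $n$ on each of the $n$ curves. At each solution, $dF_x$ and $dF_y$ are independent because $H\ne0$, and $H$ has nonzero derivative along the critical curve. So all $n^2+2$ solutions have nonsingular Jacobian, and the multiplicity is $n^2+2$. \qed

\subsubsection{Proof of Theorem \ref{upper}(b)}

We use the following case of \cite{BPR}: a subset of $\R^2$ defined by sign conditions on a fixed number of polynomials of degree at most $D$ has $O(D^2)$ connected components. The point of the proof is that, for a configuration on a circle, two variables suffice to describe the bifurcation points.

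After a translation and a scaling, the LEDs are unit vectors ${\bf x}_l\in\R^2$. To a point $({\bf x},h)$, associate $A=1+h^2+|{\bf x}|^2$ and $\xi=2{\bf x}/A$. Then $|\xi|<1$ and
\begin{equation*}
|{\bf x}-{\bf x}_l|^2+h^2=AL_l,\qquad L_l=1-\xi\cdot{\bf x}_l>0.
\end{equation*}
The point is critical exactly when
\begin{equation*}
{\bf x}={\bf b}(\xi):=\frac{\sum_lL_l^{-3}{\bf x}_l}{\sum_lL_l^{-3}}.
\end{equation*}
The Hessian matrix is $4A^{-4}$ times
\begin{equation}\label{hessian}
\sum_lL_l^{-4}\left[6({\bf x}-{\bf x}_l)({\bf x}-{\bf x}_l)^T-AL_lI\right].
\end{equation}
At ${\bf x}=0$, this equals $6\sum_l{\bf x}_l{\bf x}_l^T-n(1+h^2)I$, which is singular for at most two heights.

At a critical point with ${\bf x}\ne0$, we have $\det(\xi,{\bf b})=0$ and
\begin{equation*}
A=\mathcal A(\xi):=\frac{2\,{\bf b}\cdot\xi}{|\xi|^2},\qquad
h^2=\mathcal H(\xi):=\mathcal A-1-|{\bf b}|^2.
\end{equation*}
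Conversely, suppose that $0<|\xi|<1$, $\det(\xi,{\bf b})=0$ and $\mathcal H>0$. Then ${\bf b}=\mathcal A\xi/2$. So the vector associated with $({\bf b},\sqrt{\mathcal H})$ is $\xi$, and this point is critical.

Let $\mathcal D(\xi)$ be the determinant of \eqref{hessian} with ${\bf x}={\bf b}$ and $A=\mathcal A$. The set of bifurcation points with ${\bf x}\ne0$ is then a continuous image of
\begin{equation*}
\{\xi\in\R^2:\ 0<|\xi|^2<1,\ \det(\xi,{\bf b})=0,\ \mathcal H>0,\ \mathcal D=0\}.
\end{equation*}
Let $\Pi=\prod_lL_l$. Multiplying by fixed powers of the positive quantities $\Pi$, $\Pi^3\sum_lL_l^{-3}$ and $|\xi|^2$ turns these conditions into five polynomial sign conditions of degree $O(n)$. Hence $B(\X,(0,\infty))$ has $O(n^2)$ components, and \eqref{components} applies. \qed

\section{Examples}\label{examples}

\subsection{Rings of LEDs}

Take $n=20$, as in \cite{NM}, so that $d=8$. By Lemma \ref{local} and the computation leading to \eqref{second}, the regular ring has $20$ maximizers just below $h_*$ and one just above it. Fix one such regular height on each side.

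The polynomial $S_8$ has no real zero, since at its minimum it equals $x^8/8!$ with $x\ne0$. By Lemma \ref{szego}(a), $\re S_8$ has eight simple zeros on each of the lines $y=\pm\pi/2$. Lemma \ref{wrap} and Proposition \ref{realize} therefore give an arbitrarily small displacement along the ring for which $N$ takes the values
\begin{equation*}
20,\quad9,\quad5,\quad9,\quad1
\end{equation*}
at five increasing heights.

The quadratic effect needs larger arrays. The office model in \cite{NM} has $448$ LEDs. For a ring of this size, $d=222$, and \eqref{variation} with $J=16$ gives at least $3440$ changes of $N$.

\subsection{Gaussian Kernel Density Estimates}

\begin{prop}
For $n\ge20$, Theorems \ref{lower} and \ref{upper}(a) also hold for the function $f(z,h)=\sum_l\exp(-|z-z_l|^2/h^2)$, with $h_*=1$.
\end{prop}

\begin{proof}
This function is analytic, and its critical points lie in the convex hull of the $z_l$. The only other properties of the kernel used in the two proofs are \eqref{expansion} with $a_j(0,0)>0$, the expansion \eqref{radial} with $\alpha,\beta>0$, and Lemma \ref{local}. The first two hold with
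\begin{equation*}
a_j=e^{-(1+u)/h^2}\sum_{b\ge0}\frac{u^b}{b!\,(j+b)!\,h^{2j+4b}},\qquad\alpha=\frac1e,\qquad\beta=\frac1{2e}.
\end{equation*}
In the proof of Lemma \ref{local}, we now have $\partial_rf=-2e^{-1-r^2}\sum_l\phi(c_l)$ with $b_j=(2r)^j/j!$. The continuous mean of $\phi$ is
\begin{equation*}
\sum_{j\text{ even}}\frac{rj}{j+2}\,b_j\kappa_j\ge\frac{r^3}2.
\end{equation*}
For $0<r<1$, the error is at most $2\sum_{j\ge19}b_j<r^3/4$. So that lemma holds as well.
\end{proof}

Thus the number of modes of a Gaussian kernel density estimate of $n$ points in the plane can increase $n^2/112-O(n)$ times as the bandwidth grows. On the line it never increases \cite{Sil}.

\section{Conclusion}\label{concl}

For $3\le m\le4$, we have determined the order of the largest number of bifurcations into which the symmetry-breaking bifurcation of a regular ring of $n$ LEDs can split. This order is $n^2$. It is attained on open sets of configurations arbitrarily close to the ring, so the description in \cite{NM} by $O(n)$ branches has no counterpart of linear size for all nearly regular arrays.

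The result concerns the exact counting and continuation of local maximizers. At each height of our construction, the maximizers receive almost the same power, so no appreciable loss of power is implied. Two questions remain open here. One is the correct constant in \eqref{twosided}, which lies between $1/56$ and $1$. The other is whether arbitrary planar configurations can produce more than quadratically many changes in the number of maximizers.

\end{document}
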